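# Burst Lengths and the Minimum Bandwidth of Layered Model Broadcast in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rateless model broadcast in federated learning (FL) sends each bitplane of the quantized model with its own fountain code. Its cost depends on a link only through the fraction of slots received. We show that burst lengths also matter once clients need different numbers of bitplanes, even without feedback or delay constraints. For $K$ clients on Gilbert–Elliott erasure links with nonnegative correlation, we prove an explicit lower bound on the bandwidth and construct a multiscale code within a factor of 10 of it. If the mean lengths of good runs are pairwise equal or at least a factor $\Lambda$ apart, the factor improves to $1+O(\Lambda^{-1/3})$, uniformly in $K$. For distinct reception rates, we determine exactly when separate coding of bitplanes is optimal. Its loss can approach a factor of $K$. For these links, this answers a question left open by Boucheron and Salamatian on the effect of channel memory on priority encoding transmission.

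## I. Introduction

In every round of FL, a server delivers the global model to clients whose wireless links may be interrupted for long periods. Qin et al. [1] describe each link by its own Gilbert–Elliott chain. They split the quantized model into bitplanes, protect each bitplane with a Raptor code, and let clients decode with their local models as priors.

Two features of this design motivate our work. *First*, all clients receive the same number of bitplanes. However, the convergence bound [1, Theorem 1] involves only the distortion averaged over clients, so well-connected clients could receive more planes and poorly connected clients fewer. *Second*, each link has two parameters, but an ideal rateless code responds only to their ratio. It does not distinguish a link that flickers from one that stays on and off for long stretches. We therefore ask:

***RQ1:*** *When clients need different precisions, is one rateless code per bitplane optimal?*

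***RQ2:*** *If not, how does the minimum bandwidth depend on the burst lengths?*

Burst lengths do not affect the capacity of a single erasure link. They do affect how much of one client's reception is wasted on data meant for another. Suppose that fine bitplanes are protected by a short code. A client with long good runs sees entire short codewords and can cancel them using their parity checks. The redundancy spent on the fine planes can then also carry coarse planes to that client.

We develop this observation into the following results.

- We prove a lower bound on the bandwidth of every code, using a comparison inequality for submodular functions of Markov random sets (Theorem 1).
- We give a necessary and sufficient condition for separate coding to be optimal. It also holds for binary erasure links (Theorem 2).
- We construct a code that is within a universal factor of the bound and meets it as the burst scales separate (Theorem 3).
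- We evaluate the limit for every ordering of the burst scales (Corollary 1).

Section II discusses earlier work and Section III sets up the problem. Sections IV and V give the lower bound and the codes. Section VI evaluates the savings, and Section VII concludes. Table I lists the main symbols.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $K,\ Q,\ d$ | Numbers of clients, bitplanes and weights |
| $n,\ \tau,\ C$ | Number of slots, slot length, good-state capacity |
| $p_k,\ q_k$ | Good-to-bad and bad-to-good transition probabilities |
| $\pi_k$ | Fraction of good slots at client $k$ |
| $b_k$ | Number of planes needed by client $k$ |
| $\mathcal K_s$ | Clients that need plane $s$ |
| $h_s$ | Conditional entropy of plane $s$ |

## II. Related Work

**Layered broadcast over erasure channels.** Priority encoding transmission [2] gives each layer its own erasure code and its own share of the channel. Such time sharing is optimal for memoryless erasure broadcast [3], [4]. In [4], Boucheron and Salamatian also observe that it can be beaten on certain nonstationary channels, and they leave the effect of memory open. In [5], the time-sharing region is the benchmark for Raptor coding of bitplanes to receivers with different distortion targets. Our links are stationary and mixing, and we identify when this benchmark remains the true limit.

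**Broadcast channels with memory.** Degraded finite-state broadcast channels are treated in [6]. Links with different burst lengths need not be degraded. In [7], two-receiver erasure broadcast with memory is studied with feedback, which our server does not have. Differences in coherence time are known to help on multi-antenna fading channels [8], [9]. These are the closest precedents for the gain found here, although they concern unknown fading coefficients.

**Techniques.** Our comparison inequality is a Markov counterpart of the inequalities of Han and Shearer; see [10]. One step of its proof is a two-state case of the supermodular ordering of Markov chains [11], which we prove directly. The converse also uses channel enhancement, as in [12]. Our code uses nested local blocks, as do codes with hierarchical locality [13].

To our knowledge, neither the optimality condition nor the bandwidth characterization below was previously known, even for two clients.

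## III. System Model and Preliminaries

### A. Layered Broadcast over Bursty Links

We consider one training round. The server holds $\mathbf W$, which consists of $d$ weights together with their dithers. Client $k$ holds a prior $\mathbf Z_k$, such as its local model and the dithers. The pairs $(W_l,Z_{k,l})$ are i.i.d. over the coordinates $l$, with the same law for every $k$.

Coordinatewise quantization produces bitplanes $\mathbf u^1,\dots,\mathbf u^Q\in\{0,1\}^d$, most significant first. Write

$$h_s=H(u^s\mid u^1,\dots,u^{s-1},Z_k),\qquad h_\Sigma=\sum_{s=1}^Q h_s,$$

and assume $h_s>0$. Client $k$ must recover planes $1,\dots,b_k$, where $\max_k b_k=Q$. Let $\mathcal K_s=\{k:b_k\ge s\}$.

The server transmits $n$ slots. A good slot consists of $\tau$ uses of a memoryless channel with finite input alphabet and capacity $C>0$. This channel is the same for all clients; in [1] it is the binary-input Gaussian channel. A bad slot is erased, and each client knows which of its slots are bad.

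The states of client $k$ form a stationary Markov chain, independent of the source and noise, with

$$\Pr(\text{good}\to\text{bad})=p_k,\qquad \Pr(\text{bad}\to\text{good})=q_k .$$

Throughout, a *link* is a pair with $p,q>0$ and $p+q\le1$. Its states are thus nonnegatively correlated, and they are independent when $p+q=1$. A good run of client $k$ has mean length $1/p_k$, and

$$\pi_k=\frac{q_k}{p_k+q_k},\qquad \frac1{\pi_k}=1+\frac{p_k}{q_k}.$$

The server knows the link parameters but never observes the states. Remark 2 treats unknown burst lengths.

A bandwidth $B$ is *achievable* if there are codes with $d\to\infty$, $\limsup n\tau C/d\le B$, and vanishing error probability at every client. Let $B^\star$ be the infimum of such $B$. We allow both $n$ and $\tau$ to grow, as is usual for packet erasure models. The lower bound also holds for every fixed $\tau$.

### B. Separate Rateless Coding

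Let $\mathbb F=\mathbb F_{2^m}$. An ideal rateless code for plane $s$ emits the entries of $G_s\mathbf u^s$, where $G_s$ is a uniformly random matrix over $\mathbb F$. We use the standard Slepian–Wolf argument [14] in the following form.

**Decoding rule.** Suppose a client knows the planes before $s$ and obtains $\rho$ linearly independent combinations of these entries. Suppose the coefficients are independent of $G_s$ and the source. If $m\rho\ge d(h_s+\epsilon)$ for a fixed $\epsilon>0$, the client recovers $\mathbf u^s$ with probability tending to one as $d\to\infty$.

Indeed, with probability tending to one, $\mathbf u^s$ lies in a conditionally typical list of size at most $2^{d(h_s+\epsilon/2)}$. Each wrong member matches the observations with probability $2^{-m\rho}$.

A capacity-achieving code inside each slot delivers $(1-o(1))\tau C$ bits when the slot is good. We always choose $n$ large first and then let $m,\tau\to\infty$, so that all good slots are decoded correctly with probability tending to one. Random matrices can finally be fixed by averaging.

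Giving every plane enough slots for its weakest client achieves

$$B_{\rm sep}=\sum_{s=1}^Q\max_{k\in\mathcal K_s}\frac{h_s}{\pi_k}=h_\Sigma+\sum_{s=1}^Q h_s\max_{k\in\mathcal K_s}\frac{p_k}{q_k}. \tag{1}$$

## IV. Lower Bound on the Downlink Bandwidth

This section identifies a part of the redundancy in (1) that no code can avoid.

A *path* is a sequence of pairs $(k_s,x_s)$, $s=1,\dots,Q$, such that

$$k_s\in\mathcal K_s,\qquad 0\le x_s\le p_{k_s},\qquad x_1\ge x_2\ge\dots\ge x_Q. \tag{2}$$

Its *value* is $\sum_s h_sx_s/q_{k_s}$. Let $V$ be the largest value of a path. For given clients, the best choice is $x_s=\min_{r\le s}p_{k_r}$. We define

$$\underline B=h_\Sigma+V=\max_{k_1\in\mathcal K_1,\dots,k_Q\in\mathcal K_Q}\ \sum_{s=1}^Q h_s\left(1+\frac{\min_{r\le s}p_{k_r}}{q_{k_s}}\right). \tag{3}$$

The only difference from (1) is the running minimum. Since it takes at most $K$ values, (3) can be computed by dynamic programming.

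A *partial path* satisfies (2) on a subset of the planes. Its value is also at most $V$. To extend it, give each missing plane the pair of the next plane in the subset, and use $x_s=0$ after the last one.

The next two lemmas compare the sets $S,S'\subseteq\{1,\dots,n\}$ of good slots of two links $(p,q)$ and $(p',q')$, with good fractions $\pi$ and $\pi'$.

**Lemma 1.** *If $p\ge p'$ and $q\le q'$, the links can be coupled so that $S\subseteq S'$. The same holds when both are conditioned on a given slot being good.*

**Lemma 2.** *If $p\ge p'$ and $\pi\le\pi'$, then every submodular set function $f$ with $f(\emptyset)=0$ satisfies*

$$\frac{\mathbb E f(S)}{\pi}\ \ge\ \frac{\mathbb E f(S')}{\pi'}.$$

Appendix A proves both lemmas. When $f$ measures information, Lemma 2 says that a sparser link with shorter good runs learns at least as much per received slot. Applying it along a path gives the converse.

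**Theorem 1 (Lower bound).** *For all links and demands, $B^\star\ge\underline B$.*

Appendix B contains the proof.

**Remark 1.** If all clients need all planes, a path can use the weakest client throughout. Then $B^\star=B_{\rm sep}$. Thus the architecture of [1], with ideal component codes, is optimal in our model when the precision is common.

## V. Burst-Aware Model Broadcast

We first answer RQ1 with a code on two adjacent slots. We then extend its mechanism to many time scales, analyze the resulting code, and choose its parameters.

### A. When Separate Coding Is Optimal

Suppose the $\pi_k$ are distinct. Let $\kappa(s)$ be the *bottleneck client* of plane $s$, that is, the member of $\mathcal K_s$ with the smallest $\pi_k$.

**Theorem 2 (Optimality condition).** *We have $B^\star=B_{\rm sep}$ if and only if*

$$p_{\kappa(1)}\ge p_{\kappa(2)}\ge\dots\ge p_{\kappa(Q)}. \tag{4}$$

*The same equivalence holds when each good slot carries a single noiseless bit.*

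*Proof.* Under (4), the pairs $(\kappa(s),p_{\kappa(s)})$ form a path. Hence $\underline B=B_{\rm sep}$, and Theorem 1 applies.

Otherwise, for some $s$, the clients $k=\kappa(s)$ and $k'=\kappa(s+1)$ have $p_k<p_{k'}$. In particular $k\ne k'$. Measure numbers of slots in units of $d/(\tau C)$, so that separate coding gives $h_r/\pi_{\kappa(r)}$ slots to plane $r$.

For a small $\delta>0$, remove $\delta(1-p_k)$ slots from plane $s$ and $\delta(1+p_{k'})$ slots from plane $s+1$. Add $\delta$ pairs of adjacent slots, each carrying

$$(c',\ c'+c), \tag{5}$$

where $c$ and $c'$ are fresh rateless symbols of planes $s$ and $s+1$, respectively.

Client $k$ obtains $c$ when both slots are good. This has probability $\pi_k(1-p_k)$, which exactly replaces what it lost. Every other client in $\mathcal K_s$ has a larger good fraction. For small $\delta$, it therefore decodes plane $s$ from the unpaired slots alone.

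In particular, client $k'$ learns every $c$. It then obtains $c'$ when at least one slot of the pair is good, which has probability

$$\pi_{k'}+(1-\pi_{k'})q_{k'}=\pi_{k'}(1+p_{k'}).$$

This also exactly replaces its loss. The other clients in $\mathcal K_{s+1}$ again need only the unpaired slots.

After enlarging all slot counts by an arbitrarily small fraction, the ergodic theorem and the decoding rule show that every client succeeds. Therefore

$$B^\star\le B_{\rm sep}-\delta(p_{k'}-p_k)<B_{\rm sep}.$$

The construction works over $\mathbb F_2$, which proves the last assertion. ∎

**Remark 2.** Memoryless links have $p_k=1-\pi_k$ and always satisfy (4). A code that must work for all burst lengths with the given $\pi_k$ therefore needs $B_{\rm sep}$. The difference $B_{\rm sep}-B^\star$ is the value of knowing the burst lengths.

### B. The Multiscale Code

The code has the following parameters.

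- There are block lengths $1=L_0,L_1,\dots,L_J$, each dividing the next, with $L_J$ dividing $n$. The slots are partitioned into consecutive *level-$i$ blocks* of length $L_i$. The level-$(i-1)$ blocks inside a level-$i$ block are its *children*.
- Client $k$ is assigned a level $j_k\in\{0,\dots,J\}$.
- For $j_k\le i\le J$ there are numbers $\eta_{k,i}\in(0,1]$, with $\eta_{k,j_k}=1$. They specify the fraction of client $k$'s redundancy that is already present at level $i$.

With the convention $\max\emptyset=0$, put

$$w_{i,s}=h_s\left(1+\max\left\{\eta_{k,i}\frac{p_k}{q_k}:\ k\in\mathcal K_s,\ j_k\le i\right\}\right). \tag{6}$$

**(1) Dimension allocation.** Fix a large integer $M$. Set $A_{i,Q+1}=0$ and

$$A_{i,s}=\max_{i\le i_s\le\dots\le i_Q\le J}\ \sum_{r=s}^Q\lceil Mw_{i_r,r}\rceil,\qquad a_{i,s}=A_{i,s}-A_{i,s+1}.$$

Choosing $i_s=i$, and comparing the ranges of the maxima, gives respectively

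$$a_{i,s}\ge Mw_{i,s},\qquad A_{i-1,s}\ge A_{i,s}. \tag{7}$$

Each level-$i$ block $I$ holds a vector $\mathbf v_I$ with $Q$ parts. Part $s$ is $\mathbf v_{I,s}\in\mathbb F^{a_{i,s}L_i}$.

**(2) Rateless encoding.** Fill part $s$ of every level-$J$ block with fresh rateless symbols of plane $s$.

**(3) Triangular mixing.** Proceed from level $J$ down to level 1. The vectors of the children of $I$, concatenated, are $T_I\mathbf v_I$. An entry of $T_I$ linking input part $r$ to output part $s$ is zero if $r>s$. All other entries are independent and uniform, independently across blocks. Consequently, part $s$ of any block depends only on planes $1,\dots,s$.

**(4) Transmission.** Send each level-0 vector in its slot. It has $A_{0,1}$ symbols, so we can take $\tau C=(1+o(1))mA_{0,1}$.

**(5) Decoding.** Client $k$ calls a level-$j_k$ block *complete* if all its slots are good. It inverts the mixing inside each complete block $I$ to recover $\mathbf v_I$, and discards the parts beyond $b_k$. It then decodes planes $1,\dots,b_k$ in order, subtracting each decoded plane from the later parts.

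### C. Rank Analysis

Client $k$ loses information in two ways. It discards incomplete blocks, and it may receive more equations about a larger block than that block has unknowns. We will bound the total relative loss by

$$\ell_k=p_k(L_{j_k}-1)+\sum_{i>j_k:\ \eta_{k,i}<1}\frac{1}{2p_kL_i\eta_{k,i}}. \tag{8}$$

**Lemma 3.** *If $\ell=\max_k\ell_k<1$, then*

$$B^\star\le\frac1{1-\ell}\ \max_{0\le i_1\le\dots\le i_Q\le J}\ \sum_{s=1}^Q w_{i_s,s}. \tag{9}$$

The proof is in Appendix C.

### D. Parameter Design

We assign higher levels to clients with longer good runs. The nondecreasing level sequences in (9) then correspond to the paths in (2).

Call the links *$\Lambda$-separated* if any two of the numbers $p_k$ are equal or differ by a factor of at least $\Lambda$. This places no further condition on the $q_k$ or the demands.

**Theorem 3 (Minimum bandwidth).** *For any numbers of clients and bitplanes:*

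*(a) For all links,*
$$\underline B\le B^\star\le\min\{B_{\rm sep},\,10\,\underline B\}.$$

*(b) For $\Lambda$-separated links with $\Lambda>27$,*
$$\underline B\le B^\star\le\frac{\underline B}{1-3\Lambda^{-1/3}}.$$

Appendix D gives the parameter choices and the proof.

## VI. Performance Evaluation

All values in this section are computed from the preceding results.

### A. A Binary Example

Let each good slot carry one noiseless bit. Take $(p_1,q_1)=(1/10,1/40)$ and $(p_2,q_2)=(1/2,1/2)$, so that $\pi_1=1/5$ and $\pi_2=1/2$. Use only the pairs (5).

The clients obtain $c$ with probabilities $0.18$ and $0.25$. After decoding the first layer, client 2 obtains $c'$ with probability $0.75$. The layer rates can therefore approach $(R_1,R_2)=(0.09,0.375)$ bits per slot, and

$$R_1/\pi_1+R_2/\pi_2=1.2.$$

Time sharing allows at most 1. The same code delivers two private messages at these rates, so time sharing is suboptimal for private messages too.

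### B. Separated Burst Scales

**Corollary 1.** *Fix the $h_s$, $b_k$, $\pi_k$ and the ordering of the $p_k$, including ties. For $\Lambda$-separated links, as $\Lambda\to\infty$,*

$$B^\star\to B_\infty=\max\left(\sum_{s\le r}\frac{h_s}{\pi_{k_s}}+\sum_{s>r}h_s\right), \tag{10}$$

*where the maximum is over $r\le Q$ and $k_s\in\mathcal K_s$ with $p_{k_1}\ge\dots\ge p_{k_r}$.*

*Proof.* Each sequence in (10) gives a partial path with $x_s=p_{k_s}$, so $B_\infty\le\underline B$.

Conversely, take an optimal path with $x_s=\min_{r\le s}p_{k_r}$. The planes with $x_s=p_{k_s}$ contribute at most $B_\infty-h_\Sigma$ to its value, by the extension argument of Section IV. On all other planes, $x_s\le p_{k_s}/\Lambda$. Hence $\underline B\le B_\infty+B_{\rm sep}/\Lambda$. Now apply Theorem 3(b). ∎

Table II takes $h_s=1$, demands $(2,4,8)$ and good fractions $(1/8,1/4,1/2)$. Separate coding costs 32 in every row.

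**Table II. Minimum bandwidth for separated burst scales**

| Ordering | $B_\infty$ |
|---|---|
| $p_1>p_2>p_3$ | 32 |
| $p_1>p_3>p_2$, $\ p_2>p_1>p_3$, or $\ p_3>p_1>p_2$ | 28 |
| $p_2>p_3>p_1$ | 24 |
| $p_3>p_2>p_1$ | 22 |

### C. Many Clients

Let $Q=K$, $b_k=k$ and $h_k=\pi_k=\delta^{K+1-k}$ for a small $\delta>0$. Serving any one client costs at most $1/(1-\delta)$, whereas $B_{\rm sep}=K$.

A term of (10) equals 1 if $s\le r$ and $k_s=s$, and is at most $\delta$ otherwise. As $\delta\to0$, $B_\infty$ therefore tends to the length of the longest nonincreasing subsequence of $(p_1,\dots,p_K)$.

If $p_1<\dots<p_K$, this length is 1, and separate coding loses a factor approaching $K$. No larger loss is possible, since $B_{\rm sep}$ is at most the sum of the $K$ single-client costs. For a uniformly random ordering, the length is $(2+o(1))\sqrt K$ in probability [15], [16]. On this family, separate coding thus loses a factor of about $\sqrt K/2$ even when burst scales are unrelated to link quality.

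## VII. Conclusion

When clients need different precisions, reception rates alone do not determine the cost of model broadcast. For distinct reception rates, separate rateless coding is optimal exactly when the bottleneck clients' mean good runs do not shorten toward the finer planes. Formula (3) gives the minimum bandwidth within a factor of 10 for all links, and becomes exact as the burst scales separate.

We have not determined the exact minimum when the scales are comparable and violate (4). Priors of unequal quality and sparse versions of the multiscale code also remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2

Write 1 for the good state, 0 for the bad state, and $[t]=\{1,\dots,t\}$.

*Proof of Lemma 1.* Drive both chains with the same uniform random variables. The next state is good when the current variable is at most the probability of moving to the good state. Since

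$$q\le q'\le1-p',\qquad 1-p\le1-p',$$

ordered states remain ordered. The initial states can be ordered because $\pi\le\pi'$.

Stationary two-state chains are reversible. For the conditional statement, start both chains in state 1 at the given slot and run the coupling in each direction. ∎

*Proof of Lemma 2.* Let $S''$ be the good set of the link $(p',q'')$, where $q''=qp'/p\le q$. Its good fraction is $\pi$. Also $q''\le q'$, because $\pi\le\pi'$ means $q/p\le q'/p'$.

*Step 1: $\mathbb Ef(S)\ge\mathbb Ef(S'')$.* Replace the kernel $(p,q)$ by $(p',q'')$ one transition at a time. Both kernels are reversible for the same stationary law, so all one-slot marginals stay fixed.

Consider the transition from $t$ to $t+1$. Given states $(\alpha,\beta)$ at these slots, let $\mathcal P_\alpha\subseteq[t]$ and $\mathcal F_\beta\subseteq[n]\setminus[t]$ be the past and future good sets. They are independent, and their laws do not involve the kernel being replaced.

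Both kernels preserve order under the coupling above. We may therefore arrange $\mathcal P_0\subseteq\mathcal P_1$ and, independently, $\mathcal F_0\subseteq\mathcal F_1$.

The replacement lowers the probability of each of $(0,1)$ and $(1,0)$ by $\pi(p-p')$. It raises the probability of each of $(0,0)$ and $(1,1)$ by the same amount. The expectation of $f$ thus changes by

$$\pi(p-p')\,\mathbb E\big[f(\mathcal P_1\cup\mathcal F_1)+f(\mathcal P_0\cup\mathcal F_0)-f(\mathcal P_1\cup\mathcal F_0)-f(\mathcal P_0\cup\mathcal F_1)\big].$$

This is nonpositive by submodularity.

*Step 2: $\mathbb Ef(S'')/\pi\ge\mathbb Ef(S')/\pi'$.* For $\mathcal A\subseteq[t-1]$, let $\Delta_t(\mathcal A)=f(\mathcal A\cup\{t\})-f(\mathcal A)$. This is nonincreasing in $\mathcal A$. Adding the good slots in increasing order gives

$$\frac{\mathbb Ef(S'')}{\pi}=\sum_{t=1}^n\mathbb E\big[\Delta_t(S''\cap[t-1])\ \big|\ t\in S''\big],$$

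and likewise for $S'$ and $\pi'$. The conditional coupling of Lemma 1, applied to $(p',q'')$ and $(p',q')$, compares these sums term by term. ∎

### B. Proof of Theorem 1

Take an optimal path with all $x_s>0$. For $s=Q-1,\dots,1$, replace pair $s$ by pair $s+1$ whenever $x_s/q_{k_s}<x_{s+1}/q_{k_{s+1}}$. This preserves (2), since $\mathcal K_{s+1}\subseteq\mathcal K_s$, and does not lower the value. We may thus assume that $x_s/q_{k_s}$ is nonincreasing.

Let $S_s$ be the good set of an auxiliary link $(x_s,q_{k_s})$, independent of the source and noise. Its good fraction $\bar\pi_s$ satisfies

$$1/\bar\pi_s=1+x_s/q_{k_s},\qquad \bar\pi_1\le\dots\le\bar\pi_Q,\qquad \sum_s h_s/\bar\pi_s=\underline B.$$

Consider a code with input $\mathbf X$ and error probability at most $\epsilon$ at each client. Each error probability depends only on the joint law of the source and that client's observations. We may therefore give all clients the same prior $\mathbf Z$ and the same slot outputs $Y_1,\dots,Y_n$ before erasure. For $0\le s\le Q$, define

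$$f_s(\mathcal A)=I(\mathbf X;Y_{\mathcal A}\mid\mathbf u^{\le s},\mathbf Z).$$

Given $\mathbf X$, the outputs are independent of one another and of $(\mathbf W,\mathbf Z)$. Hence, for $t\notin\mathcal A$,

$$f_s(\mathcal A\cup\{t\})-f_s(\mathcal A)=I(\mathbf X;Y_t\mid\mathbf u^{\le s},\mathbf Z)-I(Y_{\mathcal A};Y_t\mid\mathbf u^{\le s},\mathbf Z).$$

This is nonincreasing in $\mathcal A$, so $f_s$ is submodular. Moreover, $0\le f_s(\mathcal A)\le|\mathcal A|\tau C$, and the chain rule gives

$$f_{s-1}(\mathcal A)-f_s(\mathcal A)=I(\mathbf u^s;Y_{\mathcal A}\mid\mathbf u^{<s},\mathbf Z).$$

By Lemma 1, an observer of $(S_s,Y_{S_s},\mathbf Z)$ can simulate client $k_s$ by discarding slots at random. It can therefore decode plane $s$ with error probability at most $\epsilon$. Fano's inequality yields

$$dh_s-1-\epsilon d\le\mathbb Ef_{s-1}(S_s)-\mathbb Ef_s(S_s). \tag{11}$$

For $s<Q$, Lemma 2 gives

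$$\mathbb Ef_s(S_{s+1})/\bar\pi_{s+1}\le\mathbb Ef_s(S_s)/\bar\pi_s .$$

Divide (11) by $\bar\pi_s$ and sum over $s$. Using the last inequality and $f_Q\ge0$, we obtain

$$\sum_{s=1}^Q\frac{dh_s-1-\epsilon d}{\bar\pi_s}\le\frac{\mathbb Ef_0(S_1)}{\bar\pi_1}\le n\tau C.$$

Divide by $d$, and let $d\to\infty$ and $\epsilon\to0$. ∎

### C. Proof of Lemma 3

For fixed $n$ and $M$, there are finitely many matrices $T_I$ and erasure patterns. The algebraic statements in Steps 1 and 2 therefore hold simultaneously with probability tending to one as $m\to\infty$.

*Step 1: Each $T_I$ is injective.* Let $I$ have level $i\ge1$. Take a set of columns of $T_I$, and let $s$ be the smallest part that it meets. The set has at most $A_{i,s}L_i$ columns. It has unconstrained entries in all $A_{i-1,s}L_i$ rows belonging to parts $s,\dots,Q$.

By (7) and Hall's theorem, the columns can be matched to distinct rows through unconstrained entries. Some maximal minor is thus a nonzero polynomial. By the Schwartz–Zippel lemma, it vanishes with probability $O(2^{-m})$. Successive inversion now recovers $\mathbf v_I$ for every complete block.

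*Step 2: A recursion for the rank.* Fix a client $k$ and a plane $s\le b_k$, and drop the subscript $k$ from $p,q,\pi,j,\eta$. Suppose the earlier planes have been decoded. The client then knows parts $1,\dots,s-1$ of every block.

For each block $I$ of level $i\ge j$, the client can compute $O_I\mathbf v_{I,s}$, where $O_I$ is defined as follows. At level $j$, it is the identity if $I$ is complete and zero otherwise. At higher levels,

$$O_I=\operatorname{diag}(O_{I'}:\ I'\text{ a child of }I)\,T_I^{ss},$$

where $T_I^{ss}$ is the submatrix from input part $s$ to output part $s$. This submatrix is uniform and independent of the matrices $O_{I'}$. The ranks $\rho_I=\operatorname{rank}O_I$ therefore satisfy

$$\rho_I=\min\Big\{a_{i,s}L_i,\ \sum_{I'\text{ child of }I}\rho_{I'}\Big\},\qquad i>j. \tag{12}$$

*Step 3: A lower bound on the rank.* Put $\nu=Mh_s/\pi$. By (6), (7) and $\pi p/q=1-\pi$,

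$$a_{i,s}\ge\nu\big(\pi+\eta_i(1-\pi)\big),\qquad i\ge j. \tag{13}$$

Let $N_I$ count the good slots of $I$. Let $N_I^{\rm c}\le N_I$ count those lying in complete level-$j$ blocks. For $I$ of level $i>j$, define

$$e_I=\big(N_I-\pi L_i-\eta_i(1-\pi)L_i\big)^+ .$$

We claim that

$$\rho_I\ge\nu\Big(N_I^{\rm c}-\sum_{I'\subseteq I,\ \operatorname{level}(I')>j}e_{I'}\Big). \tag{14}$$

At level $j$, this follows from (13) and $\eta_j=1$. At a higher level, the right side is at most the sum of the children's ranks, by induction. It is also at most $\nu(N_I-e_I)$, which is at most $a_{i,s}L_i$ by (13). Equation (12) now proves the claim.

*Step 4: Averaging over erasures.* For a block of level $i\ge j$,

$$\mathbb EN_I^{\rm c}=L_i\pi(1-p)^{L_j-1}\ge L_i\pi\big(1-p(L_j-1)\big).$$

States at distance $t$ have covariance $\pi(1-\pi)(1-p-q)^t$. Hence

$$\operatorname{Var}N_I\le\frac{2L_i\pi(1-\pi)}{p+q}=\frac{2L_i\pi(1-\pi)^2}{p}.$$

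If $\eta_i=1$, then $e_I=0$. Otherwise, the inequality $(y-c)^+\le y^2/(4c)$ for $c>0$ gives

$$\mathbb Ee_I\le\frac{\operatorname{Var}N_I}{4\eta_i(1-\pi)L_i}\le\frac{\pi}{2p\eta_i}.$$

A level-$J$ block contains $L_J/L_i$ blocks of level $i$. By (8), the right side of (14) for such a block has mean at least $L_JMh_s(1-\ell)$.

*Step 5: Decoding.* The right side of (14) is a fixed function of the states in the block. Fix a small $\delta>0$. By the ergodic theorem, for large $n$, its sum over the level-$J$ blocks is at least

$$nMh_s(1-\ell-\delta)$$

with probability at least $1-\delta$, simultaneously for all $k$ and $s\le b_k$. Different level-$J$ blocks contain different rateless symbols, so their ranks add.

Take $d=\lfloor mnM(1-\ell-2\delta)\rfloor$ and let $m\to\infty$. The matrices $O_I$ are independent of the source and of $G_s$, so the decoding rule applies to each plane in turn. The error probability is at most $\delta+o(1)$, and

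$$\frac{n\tau C}{d}\to\frac{A_{0,1}}{M(1-\ell-2\delta)}.$$

Letting $\delta\to0$ and $M\to\infty$ proves (9). ∎

### D. Proof of Theorem 3

In view of Theorem 1 and (1), it remains to bound the right side of (9). Given levels $i_1\le\dots\le i_Q$, let $k_s$ attain the maximum in the definition of $w_{i_s,s}$. Then

$$\sum_s w_{i_s,s}=h_\Sigma+\sum_s h_s\,\eta_{k_s,i_s}\frac{p_{k_s}}{q_{k_s}}, \tag{15}$$

where the last sum omits planes for which the set in (6) is empty.

*Part (a).* Let $L_i=2^i$. Let $j_k$ be the largest $j\ge0$ with $p_k(2^j-1)\le1/8$, and let $J=\max_kj_k$. For $i\ge j_k$, put

$$z_{k,i}=p_k2^i,\qquad \eta_{k,i}=\min\{1,\ 4/\sqrt{z_{k,i}}\}.$$

Maximality of $j_k$ gives $z_{k,i}>1/16$. Since $z_{k,i}$ doubles with $i$,

$$\ell_k\le\frac18+\sum_{i:\ z_{k,i}>16}\frac1{8\sqrt{z_{k,i}}}\le\frac18+\frac1{32(1-2^{-1/2})}<0.232.$$

For each $y>0$, the planes with $z_{k_s,i_s}\ge y$ form a partial path with $x_s=y2^{-i_s}$. Therefore

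$$\sum_s\frac{h_s2^{-i_s}}{q_{k_s}}\;y\,\mathbf 1\{y\le z_{k_s,i_s}\}\le V. \tag{16}$$

Let $\mu$ be the measure with a unit atom at $1/16$, density $1/y$ on $(1/16,16]$, and density $2y^{-3/2}$ on $(16,\infty)$. Its total mass is $2+\ln256<7.55$, and

$$\int_{(0,z]}y\,d\mu(y)=z\min\{1,4/\sqrt z\},\qquad z\ge1/16.$$

Integrating (16) against $\mu$ shows that the last sum in (15) is at most $7.55V$. Lemma 3 gives

$$B^\star\le\frac{h_\Sigma+7.55V}{0.768}\le10\,\underline B.$$

*Part (b).* Put $\theta=\Lambda^{-1/3}<1/3$. Let $P_0>\dots>P_J$ be the distinct values of the $p_k$, and define $j_k$ by $p_k=P_{j_k}$. Set $L_0=1$. For $i\ge1$, let $L_i$ be the largest power of two not exceeding $\theta/P_i$. This is a positive integer because $P_i\le\theta^3$.

Choose $\eta_{k,j_k+t}=\theta^t$. We have $p_k(L_{j_k}-1)\le\theta$. For $t\ge1$, separation gives $p_kL_{j_k+t}\ge\theta^{1-3t}/2$. Hence

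$$\ell\le\theta+\sum_{t\ge1}\theta^{2t-1}=\theta+\frac{\theta}{1-\theta^2}<1.$$

Fix $t\ge0$. On the planes with $i_s-j_{k_s}=t$, the levels $j_{k_s}$ are nondecreasing. The pairs $(k_s,p_{k_s})$ on these planes thus form a partial path, and they contribute at most $\theta^tV$ to the last sum in (15). Summing over $t$ bounds (15) by

$$h_\Sigma+\frac{V}{1-\theta}\le\frac{\underline B}{1-\theta}.$$

Finally,

$$(1-\theta)(1-\ell)\ge(1-\theta)^2-\frac{\theta}{1+\theta}\ge1-3\theta,$$

so Lemma 3 yields $B^\star\le\underline B/(1-3\theta)$. ∎
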